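# A SHORT PROOF OF THE BOUND ON THE ASYMMETRIC ERROR OF A CONVEX COMBINATION OF CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Tóm tắt.** Bài báo đưa ra một chứng minh ngắn và đầy đủ cho cận của Pham và Cham về sai số bất đối xứng của bộ phân loại kết hợp lồi. Chứng minh dựa trên việc ước lượng phiếm hàm Wills bằng phép làm tròn ngẫu nhiên.

**Abstract.** Pham and Cham bounded the expected asymmetric error of a convex combination of classifiers in terms of its empirical margins and the sparsity of its weights. Their proof relies on Talagrand's concentration inequality, on chaining, and on the sharp entropy bound for convex hulls. We give a short, self-contained proof that uses neither concentration of measure, nor an entropy integral, nor the entropy of the convex hull. It estimates a single Gaussian integral, the Wills functional, by rounding coefficients at random. The only probabilistic inequalities it needs are those of Jensen, Cauchy–Schwarz and Markov.

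**Keywords.** Asymmetric error, imbalanced classification, margin bounds, Wills functional, randomized rounding

## 1. INTRODUCTION

When one of two classes is rare, as in face detection, the two kinds of mistakes are usually priced differently and each class is sampled separately. A classifier $f:\mathcal X\to\mathbb R$ is then judged by its *asymmetric error*

$$L(f):=\lambda_1\mathbb P(f(x)\le 0\mid y=+1)+\lambda_2\mathbb P(f(x)\ge 0\mid y=-1),\tag{1.1}$$

with costs $\lambda_1,\lambda_2>0$. Asymmetric boosting [20] tries to make this error small over convex combinations of weak classifiers.

Pham and Cham [15] bounded (1.1) uniformly over such combinations. Their main result is a relative deviation inequality (their Theorem 3.2) and its consequence for (1.1) (their Corollary 3.1). They first prove a general deviation inequality (their Theorem 3.1) from Talagrand's convex distance inequality [18], Panchenko's symmetrization lemma [14] and chaining. They then insert an entropy estimate from [11], which itself rests on the entropy theorem for convex hulls.

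We replace all these steps by an estimate of the *Wills functional* of a bounded set $T\subset\mathbb R^n$,

$$W(T):=\int_{\mathbb R^n}\sup_{v\in T}e^{-\pi|\xi-v|^2}\,d\xi .\tag{1.2}$$

Three observations make this work.

1. Expanding the square in (1.2) produces a Gaussian process minus a multiple of its variance. Hence $W$ controls relative deviations with no localization argument.
2. A Lipschitz loss can be removed from $W$ by comparing the lengths of two unions of intervals.
3. Unbiased rounding of $v$ increases $|\xi-v|^2$, on average, by exactly the variance of the rounding, whatever $\xi$ is. Hence one rounding suffices, and no remainder is left to be chained.

The only multiscale object in the proof is a deterministic tree on the weak classifiers.

Section 2 discusses earlier work and the origin of the tools. Section 3 states the results, section 4 concludes, and section 5 contains the proofs.

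## 2. RELATED WORK

Margin bounds for voting methods begin with Schapire *et al.* [17]. Koltchinskii, Panchenko and Lozano [11] made them sensitive to the sparsity of the weights. Koltchinskii and Panchenko [10, Theorem 1] found a shorter proof and a more flexible statement, which [15] extends to weighted, non-identically distributed examples. That is the simplest earlier proof known to us. It takes as given the entropy bound for convex hulls [1, 5, 19]. The direct sampling argument of [10, Theorem 2] avoids this input, but gives a different bound, with a quadratic dependence on the inverse margin and extra logarithms. Høgsgaard's recent short proof [9] concerns binary weak classifiers and zero empirical margin error, and does not involve sparsity.

The integral (1.2) is Hadwiger's formula [8] for the Wills functional of a convex body, and Vitale [21] connected it with Gaussian processes. Mourtada [13] studied it for arbitrary sets and proved that contractions do not increase it. Our Lemma 5.2 is the coordinatewise case of his theorem, which we prove by the classical Kneser–Poulsen inequality on the line. Symmetrization with a negative quadratic term is taken from offset Rademacher complexities [12]. The passage from such processes to the Wills functional, as in Lemma 5.1, appears in the work of Block, Rakhlin and Shetty [4]; see also [3].

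Random rounding of convex combinations is Maurey's idea [16]. Trading its variance against a code length, as in Lemma 5.3, follows Barron *et al.* [2]. Decomposing a convex hull along successive nets is standard in entropy estimates [6], and we build the nets by Gonzalez's farthest-first ordering [7]. Our contribution is the direct estimate of $W$ for nearly sparse convex combinations (Lemma 5.4), and the resulting proof of the margin bound.

For completeness we also prove Theorem 3.1 of [15], although we never use it. Panchenko [14] already remarked that chaining alone yields tail bounds of this kind; see [22] for recent pointwise versions. We carry out his remark in a way that keeps the original constant in the deviation term.

## 3. MAIN RESULTS

The results are numbered as in [15]. Let $z_i=(x_i,y_i)\in\mathcal X\times\{-1,+1\}$, $i=1,\dots,n$, be independent, with possibly different distributions. Let $(\tilde z_i)$ be an independent copy, and let $\tilde{\mathbb E}$ be expectation over that copy. Given weights $a_i$, put

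$$P_ng:=\sum_i a_ig(z_i),\qquad Pg:=\mathbb EP_ng,\qquad Q_ng:=Pg-P_ng .$$

A set is *$u$-separated* if all its pairwise distances exceed $u$. Let $D(\mathcal G,u)$ be the supremum, over probability measures $Q$, of the sizes of the $u$-separated subsets of $\mathcal G$ in $L_2(Q)$. As usual, suprema are taken to be measurable.

The auxiliary inequality involves $m:=(\sum_i a_i^2)^{1/2}>0$ and $V_ng:=\tilde{\mathbb E}\sum_i a_i^2(g(\tilde z_i)-g(z_i))^2$.

**Theorem 3.1.** *Let $\mathcal G$ be uniformly bounded, with $\int_0^\infty\sqrt{\log D(\mathcal G,u)}\,du<\infty$. For every $t>0$, with probability at least $1-e^{1-t}$, all $g\in\mathcal G$ with $V_ng>0$ satisfy*

$$Q_ng<656\,m\int_0^{\sqrt{V_ng}/(2m)}\sqrt{\log D(\mathcal G,u)}\,du+\sqrt{4tV_ng}.\tag{3.1}$$

If $V_ng=0$, both sides vanish. In [15] the factor $m$ is part of the constant (see (5.31) there). The failure probability there is $\exp(1-(\sqrt t-\sqrt{\log\beta^{-1}})^2)$ for $t\ge\log\beta^{-1}$, which exceeds $e^{1-t}$.

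We turn to the main theorem. From now on $a_i>0$ and $\sum_i a_i\le1$, so that $n':=\min_i 1/a_i\ge1$. Other normalizations are treated in Remark 3.1. Let $\mathcal H$ be a class of functions $\mathcal X\to[-1,1]$ such that, for some $C\ge1$ and $V>0$,

$$D(\mathcal H,u)\le Cu^{-V}\qquad(0<u\le1).\tag{3.2}$$

Put $\alpha:=2V/(V+2)$. The letter $K$ denotes constants that depend only on $C$ and $V$ and may change from line to line.

Let $\mathcal F\supseteq conv(\mathcal H)$ consist of all finite or countable sums $f=\sum_jw_jh_j$ with $h_j\in\mathcal H$, $w_j\ge0$ and $\sum_jw_j\le1$. For $\gamma\in[0,1]$, the *$\gamma$-dimension* $d(f;\gamma)$ is the least $d\ge0$ such that some such representation has $\sum_{j>d}w_j\le\gamma$. It is infinite if no such $d$ exists. For each $\delta\in\Delta:=\{2^{-k}:k\ge1\}$, fix a $\delta^{-1}$-Lipschitz loss $\varphi_\delta:\mathbb R\to[0,1]$, and write $f_{\varphi_\delta}(x,y):=\varphi_\delta(yf(x))$.

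**Theorem 3.2.** *Assume (3.2). For every $t>0$, with probability at least $1-e^{-t}$, the inequality*

$$\frac{Pf_{\varphi_\delta}-P_nf_{\varphi_\delta}}{\sqrt{Pf_{\varphi_\delta}}}\le K\left\{\sqrt{\frac{d(f;\gamma)}{n'}\log\frac{n'}{\delta}}+\Big(\frac\gamma\delta\Big)^{\alpha/2}\frac{(Pf_{\varphi_\delta})^{-\alpha/4}}{\sqrt{n'}}+\sqrt{\frac t{n'}}\right\}\tag{3.3}$$

*holds simultaneously for all $f\in\mathcal F$ and $\delta\in\Delta$ with $Pf_{\varphi_\delta}>0$, and for*

*(i) $\gamma=1$ and all $\gamma$ with $d(f;\gamma)\ge1$;*

*(ii) all $\gamma\in[0,1]$, if $\varphi_\delta(s)=\varphi(s/\delta)$ for one function $\varphi$.*

Any single loss $\varphi_{\delta_0}$ belongs to a family as in (ii): take $\varphi(s)=\varphi_{\delta_0}(\delta_0s)$. Thus (ii) contains the statement of [15], in which the loss is chosen before the event, with the full infimum over $\gamma$. Part (i) also allows infinitely many unrelated losses on one event. Remark 3.2 shows that its restriction on $\gamma$ cannot be dropped in general.

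Now suppose that the sample consists of $n_1$ positive and $n_2$ negative examples, drawn independently from the two class-conditional distributions. With $\mathbb P_{n_1}$ and $\mathbb P_{n_2}$ their empirical measures, put

$$L_{n,\delta}(f):=\lambda_1\mathbb P_{n_1}(f(x)\le\delta)+\lambda_2\mathbb P_{n_2}(f(x)\ge-\delta).$$

**Corollary 3.1.** *Assume (3.2), let $\lambda_1+\lambda_2\le1$, and let $n'=\min\{n_1/\lambda_1,n_2/\lambda_2\}$. For every $t>0$, with probability at least $1-e^{-t}$, all $f\in\mathcal F$ satisfy*

$$L(f)\le K\inf_{\delta\in(0,1],\ \gamma\in[0,1]}\left\{L_{n,\delta}(f)+\frac{d(f;\gamma)}{n'}\log\frac{2n'}\delta+\Big(\frac\gamma\delta\Big)^{\frac{2\alpha}{2+\alpha}}(n')^{-\frac2{2+\alpha}}+\frac t{n'}\right\}.\tag{3.4}$$

The version in [15] has $\log(n'/\delta)$, which is equivalent once $n'\ge2$, and has square roots on the second and fourth terms. It follows from (3.4), because $L(f)\le1$ and $\min\{s,1\}\le\sqrt s$. The form without square roots matches the i.i.d. bound of [10, 11].

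**Remark 3.1.** If $A:=\sum_ia_i>1$, apply Theorem 3.2 to the weights $a_i/A$. This gives (3.3) with $\log(An'/\delta)$ in the first term and a factor $A^{\alpha/4}$ in the second. So, for $n'\ge1$, both (3.3) and (3.4) hold for arbitrary positive weights and costs, with $K$ depending also on their sum. This dependence is implicit in Lemma 5.3 of [15], where $m\le\sqrt{A/n'}$ is replaced by $1/\sqrt{n'}$.

**Remark 3.2.** Let $x$ be uniform on $[0,1]$, $y=1$, $a_i=1/n$, and $\mathcal H=\{0,h\}$ with $h(x)=x$. Then (3.2) holds with $V=1$. As $\delta$ runs through $\Delta\cap(0,1/(4n))$, let $S_\delta$ run through all sets of $n$ rationals in $[0,1]$, and put $\varphi_\delta(s)=\min\{1,\operatorname{dist}(s/\delta,4nS_\delta)\}$. For $\gamma=4n\delta$ and $f=\gamma h$, we have $d(f;\gamma)=0$ and $Pf_{\varphi_\delta}\ge1/2$. Yet for every sample, some $\delta$ gives $P_nf_{\varphi_\delta}\le1/4$. The left side of (3.3) is then at least $1/4$, while for fixed $t$ the right side is $O(n^{-1/6})$.

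## 4. CONCLUSION

The bound of Pham and Cham follows from symmetrization, an inequality for intervals and one random rounding. Costs and unequal distributions need no separate treatment, since they only rescale the coordinates of the set whose Wills functional is estimated. With equal weights, the argument also gives a self-contained proof of the sparsity bound in [10, Corollary 1]. We have not tried to optimize the constants.

## 5. PROOFS

We write $|\cdot|$ for the Euclidean norm and $\varepsilon$ for a vector of independent uniform signs.

A *farthest-first ordering* $v_1,\dots,v_N$ of a finite set starts anywhere and always continues with a point farthest from those already listed. If some point is at distance more than $u$ from $v_1,\dots,v_M$, then $v_1,\dots,v_{M+1}$ are $u$-separated. This gives the following fact.

**(F)** If all $u$-separated subsets have at most $M$ points, then every point is within $u$ of some $v_j$ with $j\le M$.

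Sections 5.2 and 5.3 prove the main results and do not depend on section 5.1.

### 5.1. Proof for Theorem 3.1

Fix both samples. Let $T$ be the set of vectors $(a_i(g(\tilde z_i)-g(z_i)))_{i\le n}$ for $g\in\mathcal G$. The map from $\mathcal G$ to $T$ is $2m$-Lipschitz for $L_2(Q)$, where $Q$ gives mass $a_i^2/(2m^2)$ to each of $z_i$ and $\tilde z_i$. So $u$-separated subsets of $T$ have at most $D(u):=D(\mathcal G,u/(2m))$ points.

Let $\Phi(s):=328\int_0^s\sqrt{\log D(u)}\,du$, which is concave and nondecreasing. Let $Z(\varepsilon)$ be the least nonnegative number such that

$$\langle\varepsilon,v\rangle\le\Phi(|v|)+Z(\varepsilon)|v|\qquad\text{for all }v\in T.\tag{5.1}$$

We claim that $\mathbb E_\varepsilon e^{Z^2/4}\le e$. By monotone convergence we may take $T$ finite. Order it farthest-first and put $v_0=0$. Let $Y$ be the least nonnegative number such that

$$\langle\varepsilon,v_j-v_i\rangle\le|v_j-v_i|\,(Y+4\sqrt{\log j})\qquad\text{for all }0\le i<j.$$

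Hoeffding's bound $\mathbb P(\langle\varepsilon,v\rangle>s|v|)\le e^{-s^2/2}$ gives

$$\mathbb P(Y>s)\le e^{-s^2/2}\sum_jj^{-7}\le1.01\,e^{-s^2/2}.$$

Given $0\ne v\in T$ and $l\ge1$, put $u_l=2^{-l}|v|/20$, and let $j_l\ge1$ be the least index with $|v-v_{j_l}|\le u_l$. Put $j_0=0$. These indices are nondecreasing, $v_{j_l}=v$ for large $l$, and $j_l\le D(u_l)$ by (F). The step $v_{j_l}-v_{j_{l-1}}$ has length at most $41u_1$ if $l=1$, and at most $3u_l$ otherwise. The total length is therefore at most $44u_1=1.1|v|$, and

$$\langle\varepsilon,v\rangle\le1.1\,Y|v|+164\sum_{l\ge1}u_l\sqrt{\log D(u_l)}\le1.1\,Y|v|+\Phi(|v|).$$

Thus $Z\le1.1Y$. With $c=1.1^2/4$, integrating the tail of $Y$ gives $\mathbb Ee^{cY^2}\le1+1.01c/(\frac12-c)<e$. This proves the claim.

Exchanging $z_i$ and $\tilde z_i$ reverses the $i$-th coordinate of $T$. Hence $Z_1:=Z(1,\dots,1)$ satisfies $\mathbb Ee^{Z_1^2/4}\le e$, the expectation being over both samples. Apply $\tilde{\mathbb E}$ to (5.1) with $\varepsilon=(1,\dots,1)$. Concavity and Cauchy–Schwarz give, for every $g$,

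$$Q_ng\le\Phi(\sqrt{V_ng})+\sqrt{V_ng\cdot\tilde{\mathbb E}Z_1^2}.$$

By Jensen's and Markov's inequalities, $\mathbb P(\tilde{\mathbb E}Z_1^2\ge4t)\le e^{1-t}$. A change of variable in $\Phi$ gives (3.1). ∎

### 5.2. Proof for Theorem 3.2

By its definition, $W$ is monotone, translation invariant and subadditive over unions, and it equals $1$ on single points. It is unchanged by taking closures and is continuous along increasing unions.

For a function $g$, define the vector $\bar g:=(\sqrt{n'}\,a_ig(z_i))_{i\le n}$, and put $\overline{\mathcal G}:=\{\bar g:g\in\mathcal G\}$. Since $n'a_i\le1$,

$$\sum_i\bar g_i=\sqrt{n'}\,P_ng,\qquad|\bar g|^2\le P_ng^2.\tag{5.2}$$

The first three lemmas are the three observations of the introduction.

**Lemma 5.1.** *For every uniformly bounded class $\mathcal G$,*

$$\mathbb E\sup_{g\in\mathcal G}\exp\Big(\sqrt{n'}\,Q_ng-\frac\pi2(Pg^2+P_ng^2)\Big)\le\mathbb E\,W(\overline{\mathcal G}).$$

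*Proof.* Let $\tilde g$ be the vector $\bar g$ computed on the independent copy. By (5.2) and Jensen's inequality, the left side is at most

$$\mathbb E\sup_g\exp\Big(\sum_i(\tilde g_i-\bar g_i)-\frac\pi2|\tilde g|^2-\frac\pi2|\bar g|^2\Big).$$

Exchanging $z_i$ and $\tilde z_i$ at random replaces the sum by $\langle\varepsilon,\tilde g\rangle-\langle\varepsilon,\bar g\rangle$ without changing the expectation. By Cauchy–Schwarz, the result is at most $\mathbb E\sup_g\exp(2\langle\varepsilon,\bar g\rangle-\pi|\bar g|^2)$.

Realize $\varepsilon$ as the signs of a vector $\xi$ with density $e^{-\pi|\xi|^2}$, independent of the sample. Since $\mathbb E|\xi_i|=1/\pi$, we have $\varepsilon=\pi\mathbb E[\xi\mid\varepsilon]$. Jensen's inequality now gives the upper bound

$$\mathbb E\int\sup_g e^{2\pi\langle\xi,\bar g\rangle-\pi|\bar g|^2}e^{-\pi|\xi|^2}d\xi=\mathbb E\,W(\overline{\mathcal G}).\qquad∎$$

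**Lemma 5.2.** *If $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ are 1-Lipschitz, then $W(\{(\psi_i(v_i))_{i\le n}:v\in T\})\le W(T)$.*

*Proof.* We may take $T$ finite and change one coordinate at a time, by a map $\psi$. The superlevel sets of the integrand in (1.2) are unions of balls centred on $T$. Slice them by lines parallel to the chosen axis. It then suffices to show that a finite union of intervals $[c_j-r_j,c_j+r_j]$ does not gain length when each centre $c_j$ moves to $\psi(c_j)$.

If intervals $i$ and $j$ lie in a connected component of length $\ell$, then

$$(\psi(c_j)+r_j)-(\psi(c_i)-r_i)\le|c_j-c_i|+r_i+r_j\le\ell .$$

So after the move, the intervals of that component still fit in one interval of length $\ell$. Sum over the components. ∎

**Lemma 5.3.** *Let $u_1,\dots,u_N\in\mathbb R^n$ have norm at most 1. Let $b_j>0$ and $B\ge0$, and put $S:=-\sum_j\log(1-e^{-b_j})$. Then*

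$$W\Big(\Big\{\sum_jc_ju_j:\ c_j\ge0,\ \sum_jb_jc_j\le B\Big\}\Big)\le e^{6(B+S)}.$$

*Proof.* Take $v=\sum_jc_ju_j$ in this set. Round the $c_j$ independently to adjacent integers $\nu_j\ge0$ with $\mathbb E\nu_j=c_j$. Then

$$\operatorname{Var}\nu_j\le\min\{c_j,1\}\le\frac{b_jc_j-\log(1-e^{-b_j})}{\log2},$$

as one sees by separating the cases $b_j\ge\log2$ and $b_j<\log2$. Since $\pi/\log2<5$, for every $\xi$ we have

$$\mathbb E\Big[\pi\Big|\xi-\sum_j\nu_ju_j\Big|^2+\sum_jb_j\nu_j\Big]\le\pi|\xi-v|^2+5(B+S)+B .$$

Some outcome is no larger than the mean. Therefore

$$e^{-\pi|\xi-v|^2}\le e^{6B+5S}\sum_{\nu\in\{0,1,2,\dots\}^N}e^{-\sum_jb_j\nu_j}\,e^{-\pi|\xi-\sum_j\nu_ju_j|^2}.$$

The sum does not depend on $v$, and its integral over $\xi$ is $\prod_j(1-e^{-b_j})^{-1}=e^S$. ∎

We now apply this to convex combinations. Put $\kappa:=1+1/V=1/2+1/\alpha$. For $R\ge2$ and $k\ge1$, let

$$\mathcal F_{R,k}:=\{f\in\mathcal F:\ d(f;\gamma)\log R\le k\ \text{ and }\ \gamma R\le k^\kappa\ \text{ for some }\gamma\in[0,1]\}.$$

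**Lemma 5.4.** *For every sample, $W(R\,\overline{\mathcal F_{R,k}})\le e^{Kk}$.*

*Proof.* By (5.2) and $\sum_ia_i\le1$, the set $\overline{\mathcal H}$ lies in the unit ball, and for $u\le1$ its $u$-separated subsets have at most $Cu^{-V}$ points. By the continuity properties of $W$, we may assume that it is finite. Order it farthest-first as $v_1,\dots,v_N$, and put $v_0=0$ and $\rho_j:=(2C/j)^{1/V}$.

Each $j\ge1$ has a *parent* $j^*\le j/2$ with $|v_j-v_{j^*}|\le\rho_j$. Indeed, take $j^*=0$ if $\rho_j\ge1$, and use (F) otherwise. We use Lemma 5.3 with

$$u_j:=\frac{v_j-v_{j^*}}{\rho_j},\qquad b_j:=\log\big(1+(j/k)^\kappa\big).$$

Since $\kappa>1$,

$$S=\sum_j\log\big(1+(k/j)^\kappa\big)\le k\int_0^\infty\log(1+s^{-\kappa})\,ds\le Kk .$$

Call $\sum_jb_jc_j$ the *cost* of a nonnegative combination $\sum_jc_ju_j$. The vector $v_j$ is the sum of the edges $\rho_iu_i$ over the nonzero indices $i$ of the path $j,j^*,j^{**},\dots,0$. With $s=i/k$, such an edge costs

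$$\rho_ib_i=(2C/k)^{1/V}s^{-1/V}\log(1+s^\kappa)\le Kk^{-1/V}\min\{s,\ s^{-1/(2V)}\}.$$

Indices at least halve along the path, so these bounds sum geometrically. Let $\hat\jmath$ be the first index on the path that is at most $R^{2V}$. Summing over the whole path, and then only over $i>R^{2V}$, we get

$$\operatorname{cost}(v_j)\le Kk^{-1/V},\qquad\operatorname{cost}(v_j-v_{\hat\jmath})\le K/R.\tag{5.3}$$

For $f\in\mathcal F_{R,k}$, write $\bar f=\sum_lw_lv_{j_l}$ with $\sum_lw_l\le1$, $R\sum_{l>d}w_l\le k^\kappa$ and $d\le k/\log R$. Split it as

$$R\bar f=\sum_{l\le d}\lfloor Rw_l\rfloor v_{\hat\jmath_l}+\sum_{l\le d}\lfloor Rw_l\rfloor(v_{j_l}-v_{\hat\jmath_l})+\text{remainder}.$$

As $f$ varies, the first sum takes at most $\big((R+1)(R^{2V}+1)\big)^{k/\log R}\le e^{Kk}$ values. By (5.3), the second sum costs at most $K$. The remainder is a nonnegative combination of the $v_j$ of total weight at most $d+k^\kappa\le3k^\kappa$, so it costs at most $Kk^{\kappa-1/V}=Kk$.

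Thus $R\,\overline{\mathcal F_{R,k}}$ is covered by $e^{Kk}$ translates of the set in Lemma 5.3, with $B+S\le Kk$. ∎

**Proof of part (i).** For an integer $k\ge1$, let $\mathcal G_k$ consist of the functions $\mu f_{\varphi_\delta}$, where $\mu$ is a positive integer, $\delta\in\Delta$, $R:=\mu/\delta\le e^k$ and $f\in\mathcal F_{R,k}$. There are at most $e^{2k}$ pairs $(\mu,\delta)$. For each pair, the vector of $\mu f_{\varphi_\delta}$ is the image of $R\bar f$ under fixed 1-Lipschitz maps of the coordinates. Lemmas 5.2 and 5.4 therefore give $W(\overline{\mathcal G_k})\le e^{Kk}$.

Apply Lemma 5.1 and Markov's inequality, noting that $g^2\le g$ for $g=f_{\varphi_\delta}$. Except with probability $e^{-k}$, all the functions $\mu g\in\mathcal G_k$ satisfy

$$\sqrt{n'}\,Q_ng\le\frac{\pi\mu}2(Pg+P_ng)+\frac{Kk}\mu .\tag{5.4}$$

So (5.4) holds for all integers $k\ge t+1$ at once, except with probability $e^{-t}/(e-1)$.

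On this event, take $f,\delta,\gamma$ as in (i). Put $g=f_{\varphi_\delta}$, $p=Pg\in(0,1]$, $d=d(f;\gamma)$ and

$$\Gamma:=d\log\frac{n'}\delta+\Big(\frac{\gamma}{\delta\sqrt p}\Big)^\alpha+t .$$

Since $d\ge1$ or $\gamma=1$, we have $\Gamma\ge\log2$. Up to the value of $K$, inequality (3.3) says that

$$\sqrt{n'}\,Q_ng\le K\sqrt{p\,\Gamma}.\tag{5.5}$$

This is trivial if $P_ng\ge p$. It is also trivial if $\Gamma\ge n'p$, because $Q_ng\le p$. Otherwise choose $\mu=\lceil\sqrt{\Gamma/p}\,\rceil\le2\sqrt{\Gamma/p}$. Then $R=\mu/\delta\le2\sqrt{n'}/\delta\le(n'/\delta)^2$, and so

$$d\log R\le2\Gamma,\qquad\gamma R\le2\sqrt\Gamma\,\frac\gamma{\delta\sqrt p}\le2\Gamma^\kappa .$$

Moreover $\log R\le K\Gamma$, by the first inequality if $d\ge1$ and by the second if $\gamma=1$. Hence $\mu g\in\mathcal G_k$ for an integer $k$ with $t+1\le k\le K\Gamma$. Now (5.4) gives

$$\sqrt{n'}\,Q_ng\le\pi\mu p+K\Gamma/\mu\le K\sqrt{p\,\Gamma}.$$

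This proves (i), with failure probability at most $e^{-t}/(e-1)$. ∎

**Proof of part (ii).** Only the case $d(f;\gamma)=0$ remains, and we reduce it to $\gamma=1$ by rescaling. If $\gamma=0$, then $f=0$ and $Q_ng=0$. Otherwise let $r$ be the integer power of 2 in $[\gamma/\delta,2\gamma/\delta)$. Then $f_1:=f/(r\delta)\in\mathcal F$ and $g=\varphi(ryf_1)$. If $r\ge2$, the claim is part (i) for $f_1$, with margin $1/r$ and $\gamma=1$.

If $r=2^{-l}$ with $l\ge0$, put

$$g_1:=\frac{g-\min_{|s|\le r}\varphi(s)}{2r}.$$

This is a 1-Lipschitz, $[0,1]$-valued function of $yf_1\in[-1,1]$, and the function depends only on $l$. Extend it by constants to $\mathbb R$. For each $l$, apply (i) to this loss, with margin $1/2$, with $\gamma=1$, and with $t+1+l$ in place of $t$. Since $p_1:=Pg_1\le\min\{1,p/r\}$,

$$\begin{aligned}\sqrt{n'}\,Q_ng=2r\sqrt{n'}\,Q_ng_1&\le Kr\big(\sqrt{1+l}\;p_1^{1/2-\alpha/4}+\sqrt{p_1t}\big)\\&\le K\big(r^{\alpha/2}p^{1/2-\alpha/4}+\sqrt{pt}\big).\end{aligned}$$

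The last step uses $\sqrt{1+l}\;r^{1/2-\alpha/4}\le K$, which holds because $\alpha<2$. This gives (3.3). The total failure probability is at most

$$\frac{e^{-t}}{e-1}\Big(1+\sum_{l\ge0}e^{-1-l}\Big)=\frac{e}{(e-1)^2}\,e^{-t}<e^{-t}.\qquad∎$$

### 5.3. Proof for Corollary 3.1

Give weight $\lambda_1/n_1$ to each positive example and $\lambda_2/n_2$ to each negative one. Use Theorem 3.2(ii) with $\varphi(s)=\min\{1,\max\{0,1-s\}\}$.

Given $\delta\in(0,1]$, choose $\eta\in\Delta\cap[\delta/2,\delta]$, and put $g=f_{\varphi_\eta}$ and $p=Pg$. Then $L(f)\le p$ and $P_ng\le L_{n,\delta}(f)$, and we may assume $p>0$. By (5.5) at margin $\eta$ and the arithmetic–geometric mean inequality, $p\le P_ng+p/2+K\Gamma/n'$. Hence, for every $\gamma$,

$$p\le2L_{n,\delta}(f)+\frac K{n'}\Big(d(f;\gamma)\log\frac{2n'}\delta+t\Big)+\frac K{n'}\Big(\frac\gamma\delta\Big)^\alpha p^{-\alpha/2}.$$

If the last term is at most $p/2$, move it to the left side. Otherwise $p^{1+\alpha/2}\le2K(\gamma/\delta)^\alpha/n'$, which bounds $p$ by a constant times the third term of (3.4). In both cases (3.4) follows. ∎
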